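\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\Hinit}{\mathcal{H}^{\mathrm{init}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\seeproof}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{A monotone C-step for spatially smoothed robust covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatially smoothed MRCD estimator selects one subset of observations per neighborhood by minimizing a sum of coupled covariance determinants. Its known C-step theorem controls one of these determinants when one subset changes. This paper gives a C-step that updates all subsets at once and decreases the whole sum, for any dimension, number of neighborhoods and weighting matrix. The resulting algorithm terminates at subsets that satisfy a necessary optimality condition, and it reaches relative accuracy $\varepsilon$ in this condition after $O(1/\varepsilon)$ updates. In contrast, the original iteration can have no fixed point, and it can increase the objective by an arbitrary factor. We also determine exactly which simultaneous contaminations of the neighborhoods cause breakdown when the target matrix is estimated, both for the global minimizer and for the computed estimator.
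\end{abstract}

\noindent\textbf{Keywords:} ssMRCD $\cdot$ Concentration step $\cdot$ Breakdown point $\cdot$ Pipage rounding

\section{Introduction}

Whether a multivariate observation is unusual among its spatial neighbors depends on the covariance structure at its location. This structure has to be estimated from few observations, some of which may be outliers themselves. A suitable estimator should therefore be robust and should share information between nearby regions.

The Minimum Covariance Determinant (MCD) estimator \citep{R85} obtains robustness by retaining the $h$ observations whose covariance matrix has the smallest determinant. It is usable in practice because of the concentration step (C-step) of \citet{RVD99}: replacing the current subset by the $h$ observations with the smallest Mahalanobis distances never increases the determinant. \citet{B20} showed that this remains true for the regularized version (MRCD), in which the covariance matrix is shrunk towards a target.

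\citet{PF23} introduced the spatially smoothed MRCD (ssMRCD) estimator. It retains a subset in each of $N$ neighborhoods, forms $N$ weighted averages of the regularized covariance matrices, and minimizes the sum of their determinants. Their C-step theorem (Theorem~5; we use the numbering of the arXiv version) states that a C-step in neighborhood $i$ does not increase the $i$-th determinant if all other subsets are held fixed. The step also changes the other determinants, and their algorithm updates all subsets together. As the authors point out, the theorem therefore does not establish descent for the algorithm, and they support its convergence by simulations. Their breakdown results (Theorems~3 and~4) concern the global minimizer, a fixed target, and outliers in a single neighborhood.

The ssMRCD has since been used for sparse principal component analysis of multi-source data \citep{PWF24}. Other robust estimators for several groups rest on different criteria, such as geodesically convex penalized M-estimation \citep{O16}, a mixture likelihood \citep{PWF25}, or covariance matrices with a shared factor \citep{Z26}. To our knowledge, no C-step that decreases the ssMRCD objective has been given. The obstacle is that the classical argument amounts to linearizing the concave function $\det^{1/p}$, and a root cannot be taken term by term in a sum of determinants.

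Our main result, Theorem~\ref{thm:cstep}, provides such a step. We bound the objective by a convex function of fractional observation weights, minimize this bound, and return to subsets. The last operation costs nothing, because a sum of determinants is concave whenever weight is moved from one observation to another. The outcome is again a concentration step: each neighborhood retains its closest observations, in a metric that pools all determinants to which it contributes. Monotonicity then gives finite termination and bounds on the number of iterations. It also lets us prove an exact breakdown result for the estimator that is actually computed. Counterexamples show that the original step cannot have the same descent property.

Several tools are borrowed. The return to subsets is the pipage rounding of \citet{AS04}, which \citet{HO14} applied to matrix functions that are concave under swaps. The determinant formula for one exchange is classical in optimal design \citep{F72}, and \citet{H94} used exchanges to compute the MCD. Fractional weights for the MCD appear in \citet{S10}. Our inner iteration is the method of \citet{FW56}.

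Section~\ref{sec:method} fixes the notation and treats the structure of optimal subsets and breakdown. Section~\ref{sec:alg} contains the C-step, the algorithm, and the limits of global optimization. The counterexamples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. All proofs are collected in the appendix.

\section{Methodology}\label{sec:method}

\subsection{The estimator and pooled distances}

Let $\bs x_1,\dots,\bs x_n\in\mathbb R^p$ be the rows of $\bs X$, and let $a_1,\dots,a_N$ partition $\{1,\dots,n\}$ into neighborhoods of sizes $n_1,\dots,n_N$. We take $p\ge2$, since for $p=1$ the problem separates over the neighborhoods. A \emph{subset combination} is a tuple $\cH=(H_1,\dots,H_N)$ with $H_j\subseteq a_j$ of prescribed size $h_j\ge2$. With $\bs\mu_j$ the mean of the observations in $H_j$, put
\[
\bs K_j(\cH)=\rho_j\bs T+\gamma_j\sum_{k\in H_j}(\bs x_k-\bs\mu_j)(\bs x_k-\bs\mu_j)',
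\qquad \gamma_j=\frac{(1-\rho_j)c_j}{h_j-1}.
\]
Here $\bs T$ is a positive definite target matrix, $\rho_j\in(0,1)$, and $c_j>0$ is a consistency factor. We write $\rho=\min_j\rho_j$ and $c=\max_jc_j$.

The weighting matrix $\bs W=(\omega_{ij})$ is non-negative, with zero diagonal and row sums one. For a smoothing parameter $\lambda\in[0,1)$, let $v_{ii}=1-\lambda$ and $v_{ij}=\lambda\omega_{ij}$ for $j\ne i$. The smoothed matrices and the objective function are
\begin{equation}\label{eq:obj}
\Sig_i(\cH)=\sum_{j=1}^Nv_{ij}\bs K_j(\cH),\qquad f(\cH)=\sum_{i=1}^N\det\Sig_i(\cH).
\end{equation}
The ssMRCD estimates are the $\bs\mu_i$ and $\Sig_i$ at a global minimizer of $f$. The minimum is denoted by $f^*$. In the positive semidefinite order we always have $\Sig_i\succeq\rho\bs T$.

For a given $\cH$, abbreviate $\Sig_i=\Sig_i(\cH)$, $\delta_i=\det\Sig_i$, and $\bs u_k=\bs x_k-\bs\mu_j$ for $k\in a_j$. The step of \citet{PF23}, which we call the \emph{local step}, retains in $a_j$ the $h_j$ observations with the smallest $\bs u_k'\Sig_j^{-1}\bs u_k$. We use instead, for multipliers $\bs t\in[0,\infty)^N$, the \emph{pooled distances}
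\begin{equation}\label{eq:D}
D_k(\bs t)=\gamma_j\,\bs u_k'\bs P_j(\bs t)\,\bs u_k\quad(k\in a_j),
\qquad
\bs P_j(\bs t)=\sum_{i=1}^Nv_{ij}\,t_i^{\,p-1}\,\delta_i\,\Sig_i^{-1}.
\end{equation}
The sum runs over column $j$ of $(v_{ij})$, that is, over the neighborhoods that $a_j$ influences. We call $\cH$ \emph{stationary} if every $H_j$ consists of $h_j$ observations of $a_j$ with the smallest $D_k(\bs1)$, where $\bs1=(1,\dots,1)'$.

\subsection{Theoretical properties}

An optimal MCD subset is cut out of the data by an ellipsoid \citep{BDJ93}. The same holds for the ssMRCD, and the ellipsoid is given by $\bs P_j(\bs1)$.

\begin{theorem}[Optimal subsets]\label{thm:ell}
Let $\tilde\cH$ arise from $\cH$ by exchanging $l\in H_j$ for $k\in a_j\setminus H_j$. Then
\[
f(\tilde\cH)\le f(\cH)+D_k(\bs1)-D_l(\bs1),
\]
with strict inequality if $\bs x_k\ne\bs x_l$. Consequently, every global minimizer is stationary, and it satisfies $D_l(\bs1)<D_k(\bs1)$ for all such $k,l$ with $\bs x_k\neq\bs x_l$.
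\end{theorem}
\seeproof{app:round}

For robustness it suffices to improve on a simple starting value. Consider balls in the norm $(\bs x'\bs T^{-1}\bs x)^{1/2}$ that are centered at an observation of $a_j$ and contain at least $h_j$ observations of $a_j$. Take one with the smallest radius $r_j$ and retain $h_j$ of these observations. This defines $\Hinit$. We set
\begin{equation}\label{eq:B}
r=\max_jr_j,\qquad B=\frac{1+2cr^2/p}{\rho}.
\end{equation}
A rule for choosing $\cH$ is \emph{admissible} if $f(\cH)\le f(\Hinit)$ whenever the target is positive definite. Global minimization is admissible, and so is any monotone algorithm that has $\Hinit$ among its starting values and returns its best result.

For $\bs m=(m_1,\dots,m_N)$, let $\mathcal X_{\bs m}$ consist of the data sets obtained from $\bs X$ by replacing at most $m_j$ observations of $a_j$, for all $j$ at the same time. A location estimator \emph{breaks down} on $\mathcal X_{\bs m}$ if it is unbounded there. A covariance estimator breaks down if its eigenvalues are not bounded away from zero and infinity.

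\begin{theorem}[Breakdown]\label{thm:bd}
Let the $\rho_j$ be fixed, let the target be a covariance estimator $\bs T(\cdot)$ evaluated at the contaminated data, and let $\cH$ be chosen by an admissible rule.
\begin{itemize}
\item[a.] If $m_j>n_j-h_j$ for some $j$, then $\bs\mu_j$ and $\Sig_j$ break down on $\mathcal X_{\bs m}$.
\item[b.] If $m_j\le n_j-h_j$ for all $j$ and $\bs T(\cdot)$ does not break down on $\mathcal X_{\bs m}$, then no $\Sig_i$ breaks down, and neither does any $\bs\mu_j$ with $m_j<h_j$.
\item[c.] Let $h_j=\lceil\alpha n_j\rceil$ with $(2\alpha-1)n>p$, and let $\bs T(\cdot)$ be the raw MCD of all observations with subset size $\lceil\alpha n\rceil$. Suppose that no hyperplane contains more than $p$ rows of $\bs X$. Then some location or covariance estimator breaks down if and only if $m_j>n_j-h_j$ for some $j$.
\end{itemize}
\end{theorem}
\seeproof{app:bd}

For $\alpha=3/4$ the condition in part~c is $n>2p$, the standing assumption of \citet{PF23}. The estimator then resists $\sum_j(n_j-h_j)$ outliers, as long as no neighborhood exceeds its share. By their Theorem~1 the global minimizer with the MCD target is affine equivariant, so equivariance and the breakdown guarantee now hold for the same estimator.

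\section{Algorithm and C-step}\label{sec:alg}

Fix the current combination $\cH$, and with it $\bs u_k$, $\Sig_i$ and $\delta_i$. Its indicator vector $\bs z^0$ lies in the polytope
\[
\cZ=\Big\{\bs z\in[0,1]^n:\ \sum_{k\in a_j}z_k=h_j\text{ for all }j\Big\}.
\]
For $\bs z\in\cZ$ define
\begin{align*}
\bs A_i(\bs z)&=\sum_{j}v_{ij}\Big(\rho_j\bs T+\gamma_j\sum_{k\in a_j}z_k\bs u_k\bs u_k'\Big),
&\Phi(\bs z)&=\sum_i\det\bs A_i(\bs z),\\
\tau_i(\bs z)&=\frac1p\tr\big(\Sig_i^{-1}\bs A_i(\bs z)\big),
&U(\bs z)&=\sum_i\delta_i\,\tau_i(\bs z)^p.
\end{align*}
Each $\tau_i$ is affine and positive on $\cZ$, so $U$ is convex. Moreover, $\bs\tau(\bs z^0)=\bs1$ and $U(\bs z^0)=\Phi(\bs z^0)=f(\cH)$.

A vector $\bs z\in\cZ$ is \emph{rounded} by repeating the following move until it is integral. Pick two fractional entries $z_k,z_l$ in the same neighborhood, labeled so that $\partial\Phi/\partial z_k\le\partial\Phi/\partial z_l$ at the present $\bs z$. Transfer the amount $\min(1-z_k,z_l)$ from $z_l$ to $z_k$.

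\begin{lemma}\label{lem:round}
For every $\bs z\in\cZ$, rounding ends after at most $n$ moves and leaves the integral entries unchanged. The result is the indicator vector of a subset combination $\tilde\cH$ with
\[
f(\tilde\cH)\le\Phi(\bs z)\le U(\bs z).
\]
\end{lemma}
\seeproof{app:round}

It remains to choose the multipliers in \eqref{eq:D}. Let
\[
\Gamma(\bs t)=\max_{\bs z\in\cZ}\sum_{k=1}^nD_k(\bs t)(z_k^0-z_k)\ \ge0 .
\]
This is the total distance saved by retaining the $h_j$ closest observations in each neighborhood, and it is found by sorting. Put
\begin{equation}\label{eq:R}
R(\bs t)=\Gamma(\bs t)+\sum_{i=1}^N\delta_i\,\psi(t_i),
\qquad
\psi(t)=1-pt^{p-1}+(p-1)t^p .
\end{equation}
Since $\psi(t)=(1-t)^2\sum_{q=0}^{p-2}(q+1)t^q$, we have $\psi(t)\ge(1-t)^2$ for $t\ge0$.

\begin{theorem}[Joint C-step]\label{thm:cstep}
Let $\cH$ be any subset combination, let $\bs z^*$ minimize the convex function $U$ on $\cZ$, and let $\cH^+$ be obtained by rounding $\bs z^*$.
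\begin{itemize}
\item[a.] The positive vector $\bs t^*=\bs\tau(\bs z^*)$ is the unique minimizer of $R$ on $[0,\infty)^N$.
\item[b.] For every $j$, the set $H_j^+$ consists of $h_j$ observations of $a_j$ with the smallest pooled distances $D_k(\bs t^*)$, and
\[
f(\cH^+)\le f(\cH)-R(\bs t^*).
\]
\item[c.] $R(\bs t^*)=0$ if $\cH$ is stationary, and $R(\bs t^*)>0$ otherwise.
\end{itemize}
\end{theorem}
\seeproof{app:cstep}

In this step the rounding only decides between observations that are tied at the cut-off distance. If all $\Sig_i$ with $v_{ij}>0$ are proportional, then $\bs P_j(\bs t^*)$ is a multiple of $\Sig_j^{-1}$, and the joint and local steps rank $a_j$ identically. In particular, $\lambda=0$ gives back the C-step of \citet{B20}. This also fits the nearly monotone behavior that \citet{PF23} observed for slowly varying covariance matrices.

The convex problem need not be solved exactly. Algorithm~\ref{alg} rounds as soon as it can certify at least half of the decrease in Theorem~\ref{thm:cstep}.

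\begin{algorithm}[ht]
\textbf{Input:} a subset combination $\cH$ and a tolerance $\varepsilon\in[0,1]$\;
\textbf{Step 1:} Compute $\bs u_k$, $\Sig_i$ and $\delta_i$ for $\cH$, and set $\bs z=\bs z^0$\;
\textbf{Step 2:} Set $\bs t=\bs\tau(\bs z)$. Let $\bs s\in\cZ$ indicate the $h_j$ smallest $D_k(\bs t)$ in each $a_j$, and evaluate $R(\bs t)$\;
\textbf{Step 3:} If $R(\bs t)\le\varepsilon f(\cH)$, return $\cH$\;
\textbf{Step 4:} If $U(\bs z)\le f(\cH)-R(\bs t)/2$, update $\cH$ by rounding $\bs z$ and go to Step 1\;
\textbf{Step 5:} Replace $\bs z$ by a minimizer of $U$ on the segment from $\bs z$ to $\bs s$ and go to Step 2\;
\caption{Monotone computation of the ssMRCD estimator.}\label{alg}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:conv}
Every update of $\cH$ in Algorithm~\ref{alg} strictly decreases $f$.
\begin{itemize}
\item[a.] For $\varepsilon=0$ and any starting value, the algorithm stops after finitely many steps at a stationary combination.
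\item[b.] For $\varepsilon>0$ and the starting value $\Hinit$, it stops after at most $2p\ln(B)/\varepsilon$ updates of $\cH$, with $B$ as in \eqref{eq:B}. Step~5 is executed at most $32p^2NB^p/\varepsilon^2$ times in total.
\end{itemize}
\end{theorem}
\seeproof{app:conv}

At termination, $\Gamma(\bs t)+\sum_i\delta_i(1-t_i)^2\le\varepsilon f(\cH)$, which is stationarity up to relative error $\varepsilon$. The bound on the number of updates does not involve $n$, $N$, $\lambda$ or $\bs W$, and the data enter only through the robust radius $r$. Every iterate started from $\Hinit$ is admissible, so Theorem~\ref{thm:bd} applies whenever the algorithm is stopped.

Suppose that each column of $(v_{ij})$ has at most $\Delta$ non-zero entries. Step~1, including all required values $\bs u_k'\Sig_i^{-1}\bs u_k$, takes $O(n\Delta p^2+Np^3)$ operations. So does one rounding, if determinants and inverses are maintained by rank-one updates. Step~2 then takes $O(n\Delta+n\log n+Np)$ operations, and Step~5 is a convex problem in one variable.

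As for the MCD, a stationary combination need not be globally optimal. The MCD can be computed exactly in polynomial time when $p$ is fixed \citep{BF04}. For the ssMRCD the answer depends on $\bs W$. The \emph{adjacency weights} of an undirected graph on the neighborhoods are $\omega_{ij}=1/\deg(i)$ for adjacent $i,j$, and zero otherwise.

\begin{theorem}[Global minimization]\label{thm:glob}
\leavevmode
\begin{itemize}
\item[a.] Fix $p$ and an integer $b$. Suppose that the input is rational, that the observations within each neighborhood are distinct, and that $\omega_{ij}=0$ for $|i-j|>b$. Then a global minimizer of $f$ can be computed in polynomial time.
\item[b.] Fix $\lambda,\rho\in(0,1)$ and $c>0$. Let $p=3$, $\bs T=\bs I$, and $\rho_j=\rho$, $c_j=c$, $n_j=12$, $h_j=9$ for all $j$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an $\cH$ with $f(\cH)\le2^nf^*$ for all integer data and all adjacency weights.
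\end{itemize}
\end{theorem}
\seeproof{app:glob}

Part~a covers a fixed number of neighborhoods as well as arbitrarily many consecutive time windows. Part~b shows that, for general weights, Theorem~\ref{thm:conv} cannot be supplemented by an efficient constant-factor guarantee unless $\mathrm P=\mathrm{NP}$.

\section{Examples}\label{sec:ex}

One might hope that a sharper analysis would justify the local step, or that the multipliers $\bs t^*$ could be replaced by $\bs1$. Both hopes fail on small planar configurations, for every degree of smoothing.

\begin{theorem}\label{thm:ex}
Fix $\lambda,\rho\in(0,1)$ and $c>0$. Let $\bs T=\bs I$, and $\rho_j=\rho$, $c_j=c$, $n_j=4$, $h_j=3$ for all $j$.
\begin{itemize}
\item[a.] There are data with $p=3$, $N=6$ and adjacency weights for which the local step has no fixed point. Its iteration therefore does not terminate from any starting value.
\item[b.] For every $M>1$ there are data with $p=2$, $N=5$ and adjacency weights such that $f>Mf^*$ after the first and all later local steps. This holds from every starting value, including a global minimizer. For the same data, $f$ can be increased by a factor above $M$ by a local step in a single neighborhood, and also by retaining the smallest $D_k(\bs1)$ in all neighborhoods.
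\end{itemize}
Both statements persist under sufficiently small perturbations of the data.
\end{theorem}
\seeproof{app:ex}

In the first example, three neighborhoods form a ring, and each retains a certain observation exactly when its successor has discarded its own. In the second, two neighborhoods each accept an observation that is harmless for their own determinant. Together these observations inflate the determinant of a common neighbor. The target and the $\rho_j$ are prescribed in both examples, as in the C-step theorem of \citet{PF23}; we make no claim about their data-driven selection here.

\section{Conclusions}\label{sec:concl}

The C-step principle extends to the full ssMRCD objective. All neighborhoods can be updated together, provided that each measures distances by the determinants it influences and the multipliers are chosen by a convex problem. The resulting algorithm is monotone and finite, and with the MCD target it breaks down under exactly the same contaminations as the global minimizer. The local step is in general neither monotone nor convergent.

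These results are worst-case statements. We have not examined how much the new step changes outlier detection on real data, and the bound on the inner iterations is likely to be far from sharp. Breakdown under a data-driven choice of the $\rho_j$ also remains to be studied.

\appendix
\section{Proofs}

Standard unit vectors are denoted by $\bs e_k$. The \emph{scatter} of a set of $h$ points with mean $\bar{\bs x}$ is $\sum_k(\bs x_k-\bar{\bs x})(\bs x_k-\bar{\bs x})'$. For any $\bs\mu$,
\begin{equation}\label{eq:center}
\sum_k(\bs x_k-\bs\mu)(\bs x_k-\bs\mu)'=\sum_k(\bs x_k-\bar{\bs x})(\bs x_k-\bar{\bs x})'+h(\bar{\bs x}-\bs\mu)(\bar{\bs x}-\bs\mu)'.
\end{equation}
Applying this to two points shows that any set containing $\bs x$ and $\bs y$ has scatter at least $\frac12(\bs x-\bs y)(\bs x-\bs y)'$. We also use that the determinant is strictly increasing on positive definite matrices in the order $\preceq$.

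\subsection{Proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:ell}}\label{app:round}

Let $\bs A$ be positive definite, and write $\langle\bs u,\bs w\rangle=\bs u'\bs A^{-1}\bs w$ with norm $|\cdot|$. Sylvester's determinant identity and the Cauchy--Schwarz inequality give, for every real $\sigma$,
\begin{align*}
\frac{\det(\bs A+\sigma\bs u\bs u'-\sigma\bs w\bs w')}{\det\bs A}
&=\det\begin{pmatrix}1+\sigma|\bs u|^2&\sigma\langle\bs u,\bs w\rangle\\-\sigma\langle\bs u,\bs w\rangle&1-\sigma|\bs w|^2\end{pmatrix}\\
&=1+\sigma(|\bs u|^2-|\bs w|^2)-\sigma^2\big(|\bs u|^2|\bs w|^2-\langle\bs u,\bs w\rangle^2\big)\\
&\le1+\sigma(|\bs u|^2-|\bs w|^2).
\end{align*}
Let $\bs z\in\cZ$ and $k,l\in a_j$. Take $\bs A=\bs A_i(\bs z)$, $\bs u=\bs u_k$, $\bs w=\bs u_l$ and $\sigma=\theta v_{ij}\gamma_j$, multiply by $\det\bs A$, and sum over $i$. This yields
\begin{equation}\label{eq:swap}
\Phi\big(\bs z+\theta(\bs e_k-\bs e_l)\big)\le\Phi(\bs z)+\theta\big(\partial_k\Phi(\bs z)-\partial_l\Phi(\bs z)\big),
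\end{equation}
where $\partial_k\Phi(\bs z)=\gamma_j\sum_iv_{ij}\det(\bs A_i(\bs z))\,\bs u_k'\bs A_i(\bs z)^{-1}\bs u_k$.

Next, let $\tilde{\bs z}$ be the indicator vector of a combination $\tilde\cH$ with means $\tilde{\bs\mu}_j$. By \eqref{eq:center},
\begin{equation}\label{eq:recenter}
\bs A_i(\tilde{\bs z})=\Sig_i(\tilde\cH)+\sum_jv_{ij}\gamma_jh_j(\tilde{\bs\mu}_j-\bs\mu_j)(\tilde{\bs\mu}_j-\bs\mu_j)',
\qquad\text{hence}\qquad f(\tilde\cH)\le\Phi(\tilde{\bs z}).
\end{equation}
Because $v_{jj}>0$, the last inequality is strict if $\tilde{\bs\mu}_j\ne\bs\mu_j$ for some $j$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The entries of $\bs z$ in a neighborhood have an integer sum. A neighborhood with one fractional entry therefore has a second one, so a move is possible until $\bs z$ is integral. A move stays in $\cZ$, changes only fractional entries, and makes at least one of them integral. Thus there are at most $n$ moves. By \eqref{eq:swap} none of them increases $\Phi$, and \eqref{eq:recenter} gives $f(\tilde\cH)\le\Phi(\bs z)$.

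The eigenvalues of $\Sig_i^{-1}\bs A_i(\bs z)$ are positive, with arithmetic mean $\tau_i(\bs z)$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\det\bs A_i(\bs z)\le\delta_i\tau_i(\bs z)^p,
\end{equation}
and summing over $i$ proves $\Phi(\bs z)\le U(\bs z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
We have $\partial_k\Phi(\bs z^0)=D_k(\bs1)$. Use \eqref{eq:swap} with $\bs z=\bs z^0$ and $\theta=1$, followed by \eqref{eq:recenter}. Since $\tilde{\bs\mu}_j-\bs\mu_j=(\bs x_k-\bs x_l)/h_j$, the resulting inequality is strict if $\bs x_k\ne\bs x_l$. At a global minimizer $f(\tilde\cH)\ge f(\cH)$, which gives the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bd}}\label{app:bd}

We first bound $f$ for a positive definite target. Put $d=\rho^p\det\bs T$. Applying \eqref{eq:center} with $\bs\mu$ the center of the chosen ball, and using $\gamma_jh_j\le2c$, we obtain
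\[
\tr\big(\bs T^{-1}\bs K_j(\Hinit)\big)\le p+\gamma_jh_jr^2\le p\rho B .
\]
The convex combinations $\Sig_i(\Hinit)$ obey the same bound. By the arithmetic--geometric mean inequality, their determinants are at most $(\rho B)^p\det\bs T$. Together with $\Sig_i\succeq\rho\bs T$ this shows
\begin{equation}\label{eq:range}
Nd\le f^*\le f(\Hinit)\le NB^pd .
\end{equation}
If $f(\cH)\le f(\Hinit)$, the eigenvalues of $\bs T^{-1}\Sig_i(\cH)$ are at least $\rho$ and have product at most $N(\rho B)^p$. Hence
\begin{equation}\label{eq:sandwich}
\rho\,\bs T\preceq\Sig_i(\cH)\preceq N\rho B^p\,\bs T\qquad\text{for all }i.
\end{equation}

\textbf{a.} Replace $q=n_j-h_j+1$ observations of $a_j$ by $L\bs e_1,2L\bs e_1,\dots,qL\bs e_1$ and let $L\to\infty$. Every $H_j$ contains a replaced point, so the first coordinate of $\bs\mu_j$ is at least $L/h_j-O(1)$. Any second point of $H_j$ has distance at least $L-O(1)$ from that point. The scatter of $H_j$ is therefore unbounded, and so is $\Sig_j\succeq(1-\lambda)\bs K_j$.

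\textbf{b.} Each neighborhood keeps at least $h_j$ original observations. Thus $r$ is at most the diameter of the original data in the norm $(\bs x'\bs T^{-1}\bs x)^{1/2}$. As the target does not break down, $r$ and $B$ are bounded on $\mathcal X_{\bs m}$. By \eqref{eq:sandwich}, no $\Sig_i$ breaks down. If $m_j<h_j$, then $H_j$ contains an original observation $\bs x$, and
\[
(1-\lambda)\gamma_j(\bs x-\bs\mu_j)(\bs x-\bs\mu_j)'\preceq\Sig_j .
\]
Hence $\bs\mu_j$ is bounded.

\textbf{c.} We use the following result \citep[Equation~(8) of the arXiv version]{HDR18}. If no hyperplane contains more than $p$ observations, the raw MCD with subset size $h\ge n/2$, $h>p$, has breakdown point $\min(n-h+1,h-p)/n$.

Let $h=\lceil\alpha n\rceil$ and suppose that $m_j\le n_j-h_j$ for all $j$. The integer $m=\sum_jm_j$ is at most $(1-\alpha)n$. It follows that $m\le n-h$ and $m<\alpha n-p\le h-p$, so the target does not break down. Moreover, $\alpha>1/2$ implies $m_j<h_j$ for all $j$. Part~b now excludes breakdown, and part~a gives the converse. \qed

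\subsection{Proof of Theorem~\ref{thm:cstep}}\label{app:cstep}

From the definitions, for all $\bs t\in[0,\infty)^N$ and $\bs z,\tilde{\bs z}\in\cZ$,
\begin{equation}\label{eq:lin}
\sum_kD_k(\bs t)(z_k-\tilde z_k)=p\sum_i\delta_it_i^{p-1}\big(\tau_i(\bs z)-\tau_i(\tilde{\bs z})\big),
\qquad \partial_kU(\bs z)=D_k(\bs\tau(\bs z)).
\end{equation}
The function $\tau\mapsto\tau^p$ is strictly convex on $[0,\infty)$. Therefore
\[
\tau^p\ge t^p+pt^{p-1}(\tau-t)=1-\psi(t)+pt^{p-1}(\tau-1),
\]
with equality if and only if $t=\tau$. Apply this to $\tau_i(\bs z)$ and $t_i$, multiply by $\delta_i$, and sum over $i$. By \eqref{eq:lin} with $\tilde{\bs z}=\bs z^0$,
\begin{equation}\label{eq:dual}
U(\bs z)\ \ge\ f(\cH)-\sum_i\delta_i\psi(t_i)+\sum_kD_k(\bs t)(z_k-z_k^0)\ =\ f(\cH)-R(\bs t)+\eta(\bs z,\bs t),
\end{equation}
with equality if and only if $\bs t=\bs\tau(\bs z)$. Here
\[
\eta(\bs z,\bs t)=\max_{\tilde{\bs z}\in\cZ}\sum_kD_k(\bs t)(z_k-\tilde z_k)\ge0 .
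\]

\textbf{a.} The gradient of $U$ at $\bs z^*$ has entries $D_k(\bs t^*)$. First-order optimality on the convex set $\cZ$ thus means $\eta(\bs z^*,\bs t^*)=0$. By \eqref{eq:dual},
\[
U(\bs z^*)=f(\cH)-R(\bs t^*),\qquad U(\bs z^*)>f(\cH)-R(\bs t)\quad\text{for }\bs t\ne\bs t^* .
\]
Hence $R(\bs t)>R(\bs t^*)$ for all $\bs t\ne\bs t^*$.

\textbf{b.} Since $\eta(\bs z^*,\bs t^*)=0$, the vector $\bs z^*$ minimizes $\sum_kD_k(\bs t^*)z_k$ on $\cZ$. Within $a_j$ it therefore equals one where $D_k(\bs t^*)$ is below the $h_j$-th smallest value, and zero where it is above. Rounding preserves these entries, so $H_j^+$ consists of $h_j$ observations with the smallest distances. Lemma~\ref{lem:round} gives $f(\cH^+)\le U(\bs z^*)=f(\cH)-R(\bs t^*)$.

\textbf{c.} As $\Gamma\ge0$ and $\psi(t)\ge(1-t)^2$, we have $R\ge0$, and $R(\bs t)=0$ holds exactly when $\bs t=\bs1$ and $\Gamma(\bs1)=0$. The condition $\Gamma(\bs1)=0$ is stationarity. \qed

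\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Write $f=f(\cH)$ for the current combination. Steps~4 and~5 are reached only if $R(\bs t)>\varepsilon f$. By Lemma~\ref{lem:round}, an update leads to an objective value of at most
\begin{equation}\label{eq:outer}
U(\bs z)\le f-R(\bs t)/2<(1-\varepsilon/2)f .
\end{equation}
This proves strict descent. It also shows that the current value $U(\bs z)$ never increases during the run: Step~5 does not increase it, and Step~1 resets it to the new objective value. In particular, $U(\bs z)\le f$ throughout.

We now quantify the progress in Step~5. There $\bs t=\bs\tau(\bs z)$, so \eqref{eq:dual} is an equality. The test in Step~4 has failed, and hence $\eta:=\eta(\bs z,\bs t)>R(\bs t)/2$. With $d=\rho^p\det\bs T$, put
\[
w_i=\delta_it_i^p,\qquad q_i=\frac{\tau_i(\bs s)}{t_i}-1\ge-1,\qquad\beta=\frac fd\ge1 .
\]
Then $\sum_iw_i=U(\bs z)\le f$. By \eqref{eq:amgm} and $\bs A_i(\bs z)\succeq\rho\bs T$ we have $w_i\ge d$. By \eqref{eq:lin}, $\sum_iw_iq_i=-\eta/p\le0$. Three bounds follow:
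\begin{itemize}
\item $\eta\le pf$, because $q_i\ge-1$.
\item $|q_i|\le\beta$, because the non-negative numbers $w_i(1+q_i)$ sum to at most $f$.
\item $\sum_iw_iq_i^2\le\beta\sum_iw_i|q_i|\le2\beta f$. Indeed, the negative terms $w_iq_i$ have total absolute value at most $f$, and the positive terms do not exceed them in total.
\end{itemize}
Let $\theta=\eta/(4p^2\beta f)$. Then $\theta\in[0,1]$ and $|p\theta q_i|\le1$, so that
$(1+\theta q_i)^p\le e^{p\theta q_i}\le1+p\theta q_i+p^2\theta^2q_i^2$. Consequently,
\[
U\big(\bs z+\theta(\bs s-\bs z)\big)=\sum_iw_i(1+\theta q_i)^p\le U(\bs z)-\theta\eta+2p^2\theta^2\beta f=U(\bs z)-\frac{d\,\eta^2}{8p^2f^2}.
\]
Each execution of Step~5 thus lowers $U(\bs z)$ by at least
\begin{equation}\label{eq:inner}
\frac{d}{32p^2}\Big(\frac{R(\bs t)}{f}\Big)^2 .
\end{equation}

\textbf{a.} If $\cH$ is stationary, the first pass has $\bs t=\bs1$ and $R(\bs1)=0$, and the algorithm stops. Otherwise $R(\bs t)\ge R(\bs t^*)>0$ by Theorem~\ref{thm:cstep}, and the algorithm does not stop at $\cH$. Since $U>0$, \eqref{eq:inner} forces an update after finitely many passes. There are finitely many combinations, and by strict descent none is visited twice.

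\textbf{b.} By \eqref{eq:outer} and \eqref{eq:range}, the number $J$ of updates satisfies $Nd\le e^{-J\varepsilon/2}NB^pd$, that is, $J\le2p\ln(B)/\varepsilon$. The value $U(\bs z)$ is initially at most $NB^pd$, stays positive, and never increases. By \eqref{eq:inner} it drops by at least $d\varepsilon^2/(32p^2)$ in each execution of Step~5, which gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:glob}}\label{app:glob}

\textbf{a.} We enumerate separating quadrics, as \citet{BF04} do for the MCD. By Theorem~\ref{thm:ell}, for each subset $H_j$ of a global minimizer some polynomial of degree at most two is negative on the observations in $H_j$ and positive on the others in $a_j$. Such sign patterns correspond to the open cells of an arrangement of $n_j$ hyperplanes in the coefficient space, which has dimension $q=(p+1)(p+2)/2$. There are $O(n_j^q)$ of them. They can be listed in polynomial time by adding one observation at a time and testing both extensions of each pattern by linear programming. Keep the patterns with $h_j$ negative signs as candidates for $H_j$.

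The $i$-th term of $f$ depends only on the $H_j$ with $|i-j|\le b$. Dynamic programming over $i$, with $2b$ consecutive candidates as the state, minimizes $f$ over the candidates in polynomial time.

\textbf{b.} The following problem is NP-complete \citep[problem SP4]{GJ79}. Given Boolean variables and triples of them, with repetitions allowed, decide whether some assignment leaves no triple constant. We turn an instance into a data set. The \emph{colors} $1,2,3$ are read modulo~3, $\gamma$ is the common value of the $\gamma_j$, and $L$ is a positive integer chosen below.

A \emph{list neighborhood} with list $\Lambda\subseteq\{1,2,3\}$ has eight observations at $\bs0$ and four in $\{L\bs e_\nu:\nu\in\Lambda\}$, each of these points occurring. For each color $\nu$ create one list neighborhood $\kappa_\nu$ with list $\{\nu\}$. For each variable $\xi$ and each color $\nu$ create one list neighborhood $\xi_\nu$ with list $\{\nu,\nu+1\}$.

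A \emph{test neighborhood} has twelve observations at $\bs0$ and is adjacent to three list neighborhoods. There are no other edges. We create tests adjacent to
\[
(\xi_\nu,\xi_{\nu+1},\kappa_{\nu+1})\quad\text{for all }\xi,\nu,
\qquad\text{and}\qquad
(\xi_1,\zeta_2,\phi_3)\quad\text{for each given triple }(\xi,\zeta,\phi).
\]
A \emph{coloring} selects one color from each list. It is \emph{good} if no test is adjacent to three different colors.

Write the color of $\xi_\nu$ as $\nu+\sigma_\nu(\xi)$ with $\sigma_\nu(\xi)\in\{0,1\}$. A test of the first kind sees three colors exactly when $\sigma_\nu(\xi)=0$ and $\sigma_{\nu+1}(\xi)=1$. Avoiding this for all $\nu$ means $\sigma_1(\xi)=\sigma_2(\xi)=\sigma_3(\xi)$. A test of the second kind sees three colors exactly when $\sigma_1(\xi)=\sigma_2(\zeta)=\sigma_3(\phi)$. Good colorings therefore correspond to solutions of the instance.

Given a good coloring, retain in each list neighborhood the eight zeros and one point $L\bs e_\nu$ of the selected color. Every $\Sig_i$ is then diagonal, with entries at most $\rho+\gamma L^2$ and at least one entry equal to $\rho$. Hence
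\[
f^*\le N\rho(\rho+\gamma)^2L^4 .
\]
Conversely, for any $\cH$ the subset of each list neighborhood contains $\bs0$ and some $L\bs e_\nu$. Select such a color $\nu$; then $\bs K_j\succeq\frac12\gamma L^2\bs e_\nu\bs e_\nu'$. If this coloring is not good, some test has $\Sig_i\succeq(\lambda\gamma L^2/6)\bs I$, and so
\[
f(\cH)\ge(\lambda\gamma/6)^3L^6 .
\]
Choose $L$ with $O(n)$ binary digits such that $(\lambda\gamma/6)^3L^2>2^nN\rho(\rho+\gamma)^2$. If the instance has a solution, every $\cH$ with $f(\cH)\le2^nf^*$ yields a good coloring. If it has none, no coloring is good. An algorithm as in the statement would thus decide the instance in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

Let $\gamma$ be the common value of the $\gamma_j$. All points below are to be multiplied by $\sqrt{3\rho/(2\gamma)}$. Then $\bs K_j=\rho(\bs I+\bs S_j)$, where $\bs S_j$ is $3/2$ times the scatter of the retained points before scaling. We use two types of neighborhoods.

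A \emph{passive} neighborhood consists of $\bs0,\bs0,\bs g,\bs g$. Every subset gives $\bs S_j=\bs g\bs g'$.

An \emph{active} neighborhood consists of $\bs0,\bs0,\bs y,\bs w$. The table lists its possible subsets, together with three times the distance of each point from the subset mean, in an arbitrary norm $|\cdot|$.
\[
\begin{array}{c|c|ccc}
\text{subset}&\bs S_j&\bs0&\bs w&\bs y\\\hline
\bs0,\bs0,\bs y&\bs y\bs y'&|\bs y|&|3\bs w-\bs y|&2|\bs y|\\
\bs0,\bs0,\bs w&\bs w\bs w'&|\bs w|&2|\bs w|&|3\bs y-\bs w|\\
\bs0,\bs y,\bs w&\bs y\bs y'+\bs w\bs w'-\frac12(\bs y\bs w'+\bs w\bs y')&|\bs y+\bs w|&|2\bs w-\bs y|&|2\bs y-\bs w|
\end{array}
\]
If $|\bs y|>3|\bs w|$, the triangle inequality shows that $\bs y$ is strictly the farthest point in every row. A concentration step in this norm then discards $\bs y$, whatever the current subset. By symmetry it discards $\bs w$ if $|\bs w|>3|\bs y|$. Let $\chi_j=1$ if the subset of the active neighborhood $j$ contains its point $\bs y_j$, and $\chi_j=0$ otherwise.

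\textbf{a.} Three active neighborhoods, indexed modulo~3, form a triangle. Each is also adjacent to one passive neighborhood of its own. Put $v=\lambda/3$, $A=99/v$ and $C=10A/v$. For active neighborhood $i$ and its passive neighbor take
\[
\bs y_i=\sqrt A\,\bs e_i,\qquad\bs w_i=L^{-1}\bs e_{i+1},\qquad\bs g_i=\sqrt C\,L\,\bs e_i .
\]
As $L\to\infty$, the active neighborhoods have $\bs S_i=\chi_iA\,\bs e_i\bs e_i'+O(1/L)$. Thus $\Sig_i/\rho$ differs by $O(1/L)$ from a diagonal matrix $\bs E_i\succeq\bs I$ with
\[
(\bs E_i)_{ii}=vCL^2+O(1),\qquad(\bs E_i)_{i+1,i+1}=1+99\chi_{i+1}.
\]
It follows that $(1-o(1))\bs E_i\preceq\Sig_i/\rho\preceq(1+o(1))\bs E_i$. In the norm $|\bs x|^2=\rho\,\bs x'\Sig_i^{-1}\bs x$ of the local step we obtain, for every subset combination,
\[
L^2|\bs y_i|^2\to\frac1{10},\qquad L^2|\bs w_i|^2\to\frac1{1+99\chi_{i+1}} .
\]
The ratio $|\bs w_i|^2/|\bs y_i|^2$ tends to $10$ if $\chi_{i+1}=0$, and to $1/10$ if $\chi_{i+1}=1$. For large $L$ the local step therefore replaces $\chi_i$ by $1-\chi_{i+1}$. A fixed point would satisfy $\chi_1=1-\chi_2=\chi_3=1-\chi_1$, which is impossible.

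\textbf{b.} Take the path on the neighborhoods $1,\dots,5$. The neighborhoods $1,3,5$ are passive and $2,4$ are active, with
\[
\bs g_1=L^3\bs e_1,\quad\bs g_3=\bs0,\quad\bs g_5=L^3\bs e_2,\qquad
\bs y_2=L^2\bs e_1,\quad\bs w_2=\bs e_2,\qquad
\bs y_4=L^2\bs e_2,\quad\bs w_4=\bs e_1 .
\]
Write $\asymp$ for two-sided bounds, in the order $\preceq$ for matrices, with positive constants independent of $L\ge1$. An active neighborhood satisfies $\bs0\preceq\bs S_j\preceq\frac32(\bs y\bs y'+\bs w\bs w')$. Hence, for every combination,
\[
\Sig_1,\Sig_2\asymp\diag(L^6,1),\qquad\Sig_4,\Sig_5\asymp\diag(1,L^6).
\]
Say that a combination is in \emph{state} $(\chi_2,\chi_4)$ if $H_2$ and $H_4$ each contain both zeros. In that case $\Sig_3\asymp\diag(L^{4\chi_2},L^{4\chi_4})$. Thus $f\asymp L^8$ in state $(1,1)$, whereas $f\asymp L^6$ in the other three states. In particular, $f^*=O(L^6)$.

In the norm of the local step, $|\bs y_j|^2\asymp L^{-2}$ and $|\bs w_j|^2\asymp1$ for $j=2,4$ and every combination. For large $L$, every local step therefore ends in state $(1,1)$. A local step in neighborhood~4 alone leads from $(1,0)$ to $(1,1)$.

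Finally, in state $(0,0)$ we have $\bs P_2(\bs1)\asymp\diag(1,L^6)$ and $\bs P_4(\bs1)\asymp\diag(L^6,1)$. In the corresponding norms, $|\bs y_j|^2\asymp L^4$ and $|\bs w_j|^2\asymp L^6$. Retaining the smallest $D_k(\bs1)$ thus leads from $(0,0)$ to $(1,1)$. In all three cases the ratio in question is at least a constant times $L^2$, and it exceeds $M$ for large $L$.

Once $L$ is fixed, both constructions rely on finitely many strict inequalities between continuous functions of the data. These are preserved by small perturbations. \qed

\end{document}
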